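# Auxiliary Problem Principle with Nonlinear Nonsymmetric Auxiliary Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's convergence theorem for variational inequalities requires the auxiliary operator to be the derivative of a convex function. We remove this requirement without adding a correction step. Let the main operator be strongly monotone with modulus $a$ and Lipschitz with constant $L$. Let the auxiliary operator be strongly monotone with modulus $b$, and let $\sigma$ be its asymmetry, measured by circulation around triangles. The iterates with step $\epsilon$ converge strongly in a reflexive Banach space if $\epsilon L^2+2\sigma L<2ab$, and in a Hilbert space if $\epsilon L^2+2\sigma\sqrt{L^2-a^2}<2ab$. The second condition is sharp. Another criterion allows a large asymmetry when it matches that of the main operator. In uniformly convex spaces, for locally bounded auxiliary operators of finite asymmetry, this criterion extends to vanishing steps and strongly monotone multivalued operators of linear growth.

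**Key Words.** Variational inequalities, auxiliary problem principle, nonsymmetric operators, strong monotonicity, circulation.

## 1. Introduction

The auxiliary problem principle of Cohen (Refs. 1, 2) replaces a variational inequality with operator $\Psi$ by a sequence of simpler ones, built on an auxiliary operator $\Gamma$. Theorem 2.2 of Ref. 1 proves strong convergence for $\epsilon<2ab/L^2$ when $\Gamma$ is the derivative $K'$ of a strongly convex function. Remark 2.4 there leaves open the extension of the proof to a general $\Gamma$. This paper gives such an extension.

Nonsymmetric auxiliary operators have been studied in three ways. Pang and Chan (Ref. 3) and Dafermos (Ref. 4) impose contraction conditions. Renaud and Cohen (Ref. 5), whose work is the closest to ours, take $\Gamma=K'+\epsilon\Omega$ and assume a relation between $\Omega$ and $\Psi$; see also Refs. 6 and 7. In that approach, the nonsymmetric part must shrink with the step (Remark 2.2). Finally, one can change the algorithm by adding a projection (Refs. 8, 9) or a momentum term (Ref. 10). Several of these works also treat operators that are merely monotone, which we do not.

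Here $\Gamma$ is fixed and the iteration is unchanged. Theorem 2.1 gives a general criterion, and Theorem 2.2 turns it into step bounds which reduce to Cohen's when $\sigma=0$. Theorem 2.3 shows that the Hilbert space bound is exact. Theorem 3.1 treats multivalued operators. To our knowledge, neither the exact threshold nor convergence with a fixed nonsymmetric $\Gamma$ and vanishing steps was known in this generality.

Two of our tools are borrowed. The divergence of a nongradient operator and its three-point identity are those of Vyas and Bullins (Ref. 11), whose estimates for an extragradient scheme retain circulations as additive errors. We absorb the circulations by adding to the Lyapunov function a free multiple of a potential, as in the Popov criterion of control theory (Ref. 12).

## 2. Case of Single-Valued Operators

**2.1. Basic Definitions and Results.** Let $U^f$ be a closed convex subset of a real reflexive Banach space $U$. The problem is to find $u^*\in U^f$ such that

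$$\langle\Psi(u^*),u-u^*\rangle+\varphi(u)-\varphi(u^*)\ge0,\qquad\forall u\in U^f.\tag{1}$$

An operator $\Theta:U\to U^*$ is called *regular* if it is weakly continuous on each finite-dimensional subspace. It has *modulus* $\mu\in\mathbb R$ if $\langle\Theta(u)-\Theta(v),u-v\rangle\ge\mu\|u-v\|^2$ on $U^f$. We use the following assumptions:

(A1) $\varphi:U\to\mathbb R\cup\{+\infty\}$ is convex, l.s.c., and finite somewhere on $U^f$;

(A2) $\Psi$ is regular, with modulus $a>0$;

(A3) $\Gamma$ is regular, with modulus $b>0$.

Under (A1) and (A2), it is classical that (1) has exactly one solution [Ref. 13; Ref. 1, Theorem 2.2(i)]. The derivative of a differentiable convex function on $U$ is regular.

For $\Theta$ regular and $u,v,w\in U^f$, put

$$I_\Theta(u,v)=\int_0^1\langle\Theta(u+s(v-u)),v-u\rangle\,ds,\qquad C_\Theta(u,v,w)=I_\Theta(u,v)+I_\Theta(v,w)+I_\Theta(w,u).\tag{2}$$

The *asymmetry* $\sigma(\Theta)\in[0,+\infty]$ is the least constant such that

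$$|C_\Theta(u,v,w)|\le\sigma(\Theta)\|v-u\|\,\|w-v\|,\qquad\forall u,v,w\in U^f.\tag{3}$$

By cyclic invariance, any two sides of the triangle may be used in (3). The asymmetry is a seminorm, and it vanishes on derivatives of functionals. For a bounded linear $\Theta$ with skew part $S$, we have $C_\Theta(u,v,w)=\langle S(v-u),w-v\rangle$. Thus $\sigma(\Theta)\le\|S\|$, with equality if $U^f=U$.

**Lemma 2.1.** (i) If $z\in[u,w]$, then $|C_\Theta(u,v,w)|\le\sigma(\Theta)\|v-z\|\,\|w-u\|$. In a Hilbert space, $|C_\Theta|$ is at most $2\sigma(\Theta)$ times the area of the triangle.

(ii) If $\Theta$ is $B$-Lipschitz on $U^f$, then $\sigma(\Theta)\le B$. If also $U$ is a Hilbert space and $\Theta$ has modulus $\mu\in[0,B]$, then $\sigma(\Theta)\le\sqrt{B^2-\mu^2}$.

**Proof.** (i) Apply (3) to both terms of $C_\Theta(u,v,w)=C_\Theta(u,v,z)+C_\Theta(z,v,w)$. In a Hilbert space, let $[u,w]$ be the longest side and $z$ the foot of the corresponding altitude.

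(ii) Degenerate triangles have zero circulation. Otherwise, apply Green's formula for Lipschitz fields in the plane of the triangle. In coordinates along $v-u$ and $w-v$, the triangle has area $1/2$ and the curl is at most $2B\|v-u\|\|w-v\|$ in absolute value. In the Hilbert case, use orthonormal coordinates. The Jacobian $(m_{ij})$ of the projected field satisfies $\sum m_{ij}^2\le2B^2$ and $m_{11},m_{22}\ge\mu$ almost everywhere. Hence $(m_{21}-m_{12})^2\le4(B^2-\mu^2)$. □

Following Ref. 11, set $D_\Theta(v,u)=I_\Theta(u,v)-\langle\Theta(u),v-u\rangle$. If $\Theta$ has modulus $\mu$, then

$$D_\Theta(v,u)\ge\tfrac\mu2\|v-u\|^2,\qquad D_\Theta(v,u)+D_\Theta(u,v)=\langle\Theta(v)-\Theta(u),v-u\rangle.\tag{4}$$

Expanding the definitions gives

$$D_\Theta(z,v)-D_\Theta(z,u)=\langle\Theta(v)-\Theta(u),v-z\rangle-D_\Theta(v,u)+C_\Theta(z,u,v),\tag{5}$$

$$D_\Theta(v,z)-D_\Theta(u,z)=\langle\Theta(u)-\Theta(z),v-u\rangle+D_\Theta(v,u)-C_\Theta(z,u,v).\tag{6}$$

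**2.2. General Algorithm.** Fix $\epsilon>0$ and $u^0\in U^f$. Given $u^k$, find $u^{k+1}\in U^f$ such that

$$\langle\Gamma(u^{k+1})-\Gamma(u^k)+\epsilon\Psi(u^k),u-u^{k+1}\rangle+\epsilon[\varphi(u)-\varphi(u^{k+1})]\ge0,\qquad\forall u\in U^f.\tag{7}$$

By (A1) and (A3), $u^{k+1}$ exists and is unique. Dropping one iterate, we may suppose that $\varphi(u^0)<\infty$. Define

$$\Phi(u)=\varphi(u)-\varphi(u^*)+\langle\Psi(u^*),u-u^*\rangle,$$

which is nonnegative on $U^f$. Write

$$\Phi_k=\Phi(u^k),\quad x^k=u^k-u^*,\quad d^k=u^{k+1}-u^k,\quad g^k=\Psi(u^k)-\Psi(u^*).$$

Then (7) reads

$$\langle\Gamma(u^{k+1})-\Gamma(u^k)+\epsilon g^k,u-u^{k+1}\rangle+\epsilon[\Phi(u)-\Phi_{k+1}]\ge0,\qquad\forall u\in U^f.\tag{8}$$

The analysis uses two objects that the algorithm does not need:

(A4) a number $t\ge\epsilon$ and a regular operator $\Omega$ with modulus $0$, such that $\Gamma-\epsilon\Omega$ has some modulus $b'\in\mathbb R$.

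We put $q=tb'+(t-\epsilon)b$ and $e^k=g^k-[\Omega(u^k)-\Omega(u^*)]$.

**Lemma 2.2.** Assume (A1)–(A4). Suppose that, for some $\kappa\ge0$ with $\kappa^2<2q$ and all $k$,

$$t|\langle e^k,d^k\rangle|+|C_{\Gamma-t\Omega}(u^*,u^k,u^{k+1})|\le\kappa\langle g^k,x^k\rangle^{1/2}\|d^k\|.\tag{9}$$

Then $\sum_k\|u^k-u^*\|^2<\infty$. If $\Gamma$ is Lipschitz near $u^*$, the convergence is R-linear.

**Proof.** Consider

$$\Lambda(u)=D_\Gamma(u^*,u)+tD_\Omega(u,u^*)+t\Phi(u)\ge\tfrac b2\|u-u^*\|^2.$$

We omit the index of $x,d,g,e$, and take all circulations at $(u^*,u^k,u^{k+1})$. Identity (5) and inequality (8) with $u=u^*$ give

$$D_\Gamma(u^*,u^{k+1})-D_\Gamma(u^*,u^k)\le-\epsilon\langle g,x+d\rangle-\epsilon\Phi_{k+1}-D_\Gamma(u^{k+1},u^k)+C_\Gamma.$$

Identity (6) gives

$$D_\Omega(u^{k+1},u^*)-D_\Omega(u^k,u^*)=\langle g-e,d\rangle+D_\Omega(u^{k+1},u^k)-C_\Omega.$$

Inequality (8) with $u=u^k$ gives

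$$\Phi_{k+1}-\Phi_k\le-\langle g,d\rangle-\epsilon^{-1}[D_\Gamma(u^{k+1},u^k)+D_\Gamma(u^k,u^{k+1})].$$

Add these relations with weights $1$, $t$, $t-\epsilon$, and add $\epsilon(\Phi_{k+1}-\Phi_k)$ to both sides. The terms in $\langle g,d\rangle$ cancel, leaving

$$\begin{aligned}\Lambda(u^k)-\Lambda(u^{k+1})\ge{}&\epsilon\Phi_k+\epsilon\langle g,x\rangle+t\langle e,d\rangle-C_{\Gamma-t\Omega}\\&+\frac t\epsilon D_{\Gamma-\epsilon\Omega}(u^{k+1},u^k)+\frac{t-\epsilon}\epsilon D_\Gamma(u^k,u^{k+1}).\end{aligned}$$

The second line is at least $(q/2\epsilon)\|d\|^2$. By (9), Young's inequality and (A2),

$$\Lambda(u^k)-\Lambda(u^{k+1})\ge\epsilon\Phi_k+\epsilon a\Big(1-\frac{\kappa^2}{2q}\Big)\|x^k\|^2.\tag{10}$$

Summation proves the first claim.

By (4) and (A4), $\epsilon D_\Omega(u,u^*)\le\langle\Gamma(u)-\Gamma(u^*),u-u^*\rangle-b'\|u-u^*\|^2$. So, if $\Gamma$ is Lipschitz near $u^*$, then $\Lambda(u)$ is bounded there by a multiple of $\|u-u^*\|^2+\Phi(u)$. Then (10) makes $\Lambda(u^k)$ decrease geometrically for large $k$. □

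**Theorem 2.1.** Assume (A1)–(A4). Let $M\ge0$ be such that, on $U^f$,

$$\|(\Psi-\Omega)(u)-(\Psi-\Omega)(v)\|^2\le M\langle\Psi(u)-\Psi(v),u-v\rangle.\tag{11}$$

If

$$\big[t\sqrt M+\sigma(\Gamma-t\Omega)/\sqrt a\,\big]^2<2[tb'+(t-\epsilon)b],\tag{12}$$

then $\sum_k\|u^k-u^*\|^2<\infty$. The convergence is R-linear if $\Gamma$ is Lipschitz near $u^*$.

**Proof.** We have $\|e^k\|^2\le M\langle g^k,x^k\rangle$ and $a\|x^k\|^2\le\langle g^k,x^k\rangle$. By (3), inequality (9) holds with $\kappa$ equal to the bracket on the left of (12). □

The next theorem uses the following assumption, which holds whenever $\Psi$ satisfies (A2) and is $L$-Lipschitz on $U^f$:

(A5) for some $L\ge a$, $\;a\|\Psi(u)-\Psi(v)\|^2\le L^2\langle\Psi(u)-\Psi(v),u-v\rangle$ on $U^f$.

**Theorem 2.2.** *Convergence Theorem.* Assume (A1)–(A3) and (A5), and let $\sigma=\sigma(\Gamma)$.

(i) We have $\sum_k\|u^k-u^*\|^2<\infty$, so that $u^k\to u^*$ strongly, provided that

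$$\epsilon L^2+2\sigma L<2ab.\tag{13}$$

(ii) If $U$ is a Hilbert space, the same holds provided that

$$\epsilon L^2+2\sigma\sqrt{L^2-a^2}<2ab.\tag{14}$$

(iii) In both cases, the convergence is R-linear if $\Gamma$ is Lipschitz near $u^*$.

**Proof.** (i) Take $\Omega=0$, $b'=b$, $M=L^2/a$ and $t=\epsilon+\sigma/L$. Since $tL+\sigma=L(2t-\epsilon)$, condition (12) becomes $L^2(2t-\epsilon)<2ab$, which is (13).

(ii) Let $c=\sqrt{L^2-a^2}$. After a slight increase of $L$, we may assume that $c>0$. Take

$$t=\epsilon+\sigma/c,\qquad\rho=a(t-\epsilon),\qquad\Omega=(\rho/t)\,\mathrm{Id}.$$

Then $b'=b-\epsilon\rho/t$, $q=(2t-\epsilon)b-\epsilon\rho$, and $\sigma(\Gamma-t\Omega)=\sigma$.

We check (9), which is trivial if $x=0$. Otherwise, write $g=g_1x+g^\perp$, with $g^\perp\perp x$ and $\|g^\perp\|=g_2\|x\|$. By (A2) and (A5),

$$g_1\ge a,\qquad g_1^2+g_2^2\le L^2g_1/a,\qquad\text{hence}\quad g_2\le cg_1/a.$$

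Split $d=d'+d''$, with $d'$ parallel and $d''$ orthogonal to $x$. The triangle has area $\|x\|\|d''\|/2$, and $te=(tg_1-\rho)x+tg^\perp$. By Lemma 2.1(i), the left side of (9) is at most

$$\|x\|\big[\,|tg_1-\rho|\,\|d'\|+(tg_2+\sigma)\|d''\|\,\big]\le N\|x\|\|d\|,$$

where

$$\begin{aligned}N^2&=t^2(g_1^2+g_2^2)-2t\rho g_1+2t\sigma g_2+\rho^2+\sigma^2\\&\le(g_1/a)\big[t^2L^2-2t\rho a+2t\sigma c+\rho^2+\sigma^2\big]\\&=(g_1/a)\big[\epsilon^2a^2+(tc+\sigma)^2\big].\end{aligned}$$

Since $\langle g,x\rangle=g_1\|x\|^2$, inequality (9) holds with $a\kappa^2=\epsilon^2a^2+(tc+\sigma)^2$. Finally, $tc+\sigma=c(2t-\epsilon)$ yields

$$a(2q-\kappa^2)=(2t-\epsilon)(2ab-\epsilon L^2-2\sigma c)>0,$$

and Lemma 2.2 applies.

(iii) This is the last claim of Lemma 2.2. □

A second useful choice in Theorem 2.1 is $\Omega=\Psi$, $M=0$. Suppose only that $\langle\Psi(u)-\Psi(v),u-v\rangle\le\ell\|u-v\|^2$ on $U^f$, so that we may take $b'=b-\epsilon\ell$. Then the algorithm converges whenever, for some $t\ge\epsilon$,

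$$\sigma(\Gamma-t\Psi)^2<4abt-2a\epsilon(t\ell+b).\tag{15}$$

Thus $\sigma(\Gamma-t\Psi)^2<4abt$ for some $t>0$ suffices for all small steps. This condition puts no bound on $\sigma(\Gamma)$ itself.

**2.3. Necessity of the Conditions.** We now show that (14) is exact for the class that it describes. We also show that the small-step condition just obtained is exact for each prescribed pair of skew parts.

**Theorem 2.3.** (i) Let $0<a\le L$, $b>0$, $\sigma\ge0$ and $\epsilon>0$ violate (14). There is a linear problem in $\mathbb R^2$, with exactly these constants, on which the algorithm fails to converge from every $u^0\ne u^*$.

(ii) Fix $a,b>0$ and skew-symmetric $n\times n$ matrices $S,T$. Consider all problems in Euclidean $\mathbb R^n$ satisfying (A1) with

$$\Gamma=K'+S,\qquad\Psi=J'+T,$$

where $K,J$ are differentiable convex functions, $K'$ has modulus $b$, and $J'$ is Lipschitz with modulus $a$. If $\|S-tT\|^2<4abt$ for some $t>0$, then the algorithm converges on each of these problems for all small $\epsilon$. Otherwise, on one of them, it fails to converge for every sequence of positive steps and every $u^0\in U^f\setminus\{u^*\}$.

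**Proof.** (i) We adapt the rotation example of Chaplais (Ref. 1, Remark 2.2). Take $U^f=U=\mathbb C$, $\varphi=0$, $\Gamma(u)=(b+i\sigma)u$ and $\Psi(u)=(a-ic)u$, with $c=\sqrt{L^2-a^2}$. Then $u^*=0$ and

$$|u^{k+1}|^2=\Big[1+\epsilon\,\frac{\epsilon(a^2+c^2)+2\sigma c-2ab}{b^2+\sigma^2}\Big]|u^k|^2\ge|u^k|^2.\tag{16}$$

(ii) Sufficiency follows from (15). For the converse, consider

$$X=\{(\langle Sx,y\rangle,-\langle Tx,y\rangle):\|x\|^2+\|y\|^2=2\},\qquad Y=\{(\sigma,c):\sigma>0,\ \sigma c\ge ab\}.$$

With $z=(x+iy)/\sqrt2$, we have $z^*(iS+T)z=\langle Sx,y\rangle-i\langle Tx,y\rangle$. So $X$ is the numerical range of $iS+T$. It is compact, and it is convex by the Toeplitz–Hausdorff theorem (Ref. 14). It contains $0$, and $Y$ is closed and convex.

If $X\cap Y=\varnothing$, some linear form has a maximum on $X$ smaller than its infimum on $Y$. That infimum is positive, so both coefficients of the form are positive, and we may normalize it to $\sigma+tc$. The separation then says that $\|S-tT\|<2\sqrt{abt}$.

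If no such $t$ exists, some pair $(x,y)$ therefore gives a point of $Y$. These vectors span a parallelogram of area $\Delta\in(0,1]$. Orthonormalizing them divides both coordinates of the point by $\Delta$, so it stays in $Y$. We obtain orthonormal $e_1,e_2$ such that $\sigma=\langle Se_1,e_2\rangle>0$ and $c=-\langle Te_1,e_2\rangle$ satisfy $\sigma c\ge ab$.

Take $U^f=\operatorname{span}(e_1,e_2)$, $\varphi=0$, $K=b\|\cdot\|^2/2$ and $J=a\|\cdot\|^2/2$. On this plane, (7) is the iteration of part (i). By (16), the norm increases whatever the positive step. □

**Remark 2.1.** For $\Gamma=K'$, we have $\sigma=0$, and Theorem 2.2(i) gives Theorem 2.2 of Ref. 1. Assumption (A5) is the co-coercivity used by Zhu and Marcotte (Ref. 15) in the symmetric case. We do not claim that (13) is exact in Banach spaces when $\sigma>0$.

**Remark 2.2.** Relation (11) is of the type introduced in Ref. 5. For $t=\epsilon$ and $\Gamma=K'+\epsilon\Omega$, condition (12) reduces to $\epsilon M<2b'$, and the setting is that of Refs. 5 and 7. The gain comes from taking $t>\epsilon$.

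Indeed, let $\Gamma$ be fixed with $0<\sigma<\infty$, and let $\Psi$ be $L$-Lipschitz. Any such decomposition has $\sigma(\Omega)=\sigma/\epsilon$. Lemma 2.1(ii) and (11) then force $\sigma/\epsilon\le L+\sqrt{ML}$, so $\epsilon M<2b'$ fails for all small $\epsilon$. For $\Gamma=b\,\mathrm{Id}+S$, the choice $\Omega=S/\epsilon$ with $M=(L+\sigma/\epsilon)^2/a$ gives $(\epsilon L+\sigma)^2<2\epsilon ab$. This requires $\sigma L<ab/2$, whereas (14) admits a full interval of small steps as soon as $\sigma\sqrt{L^2-a^2}<ab$.

**Remark 2.3.** Let $U$ be a Hilbert space, and let $\Gamma$ and $\Psi$ be Lipschitz with constants $B$ and $L$. By Lemma 2.1(ii) and (14), small steps converge if

$$(a/L)^2+(b/B)^2>1.$$

By (16), no weaker condition on these four constants suffices.

**Remark 2.4.** The purpose suggested in Ref. 1 for a nonsymmetric $\Gamma$ is to approximate $\Psi$. Suppose that (A1)–(A3) hold and $\Psi=\Gamma+J'$, where $J'$ is $\ell$-Lipschitz and $J$ need not be convex. Take $t=1$, $\Omega=\Psi$ and $b'=(1-\epsilon)b-\epsilon\ell$. Theorem 2.1 gives convergence for $\epsilon<2b/(2b+\ell)$. This bound involves neither $a$, nor $\sigma(\Gamma)$, nor a Lipschitz constant of $\Psi$.

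## 3. Case of Multivalued Operators

Let $\Psi$ now be point-to-set, with nonempty values on $U^f$. A solution is a point $u^*\in U^f$ such that (1) holds with some $r^*\in\Psi(u^*)$ in place of $\Psi(u^*)$. We replace (A2) by:

(A2′) a solution exists; $\Psi$ has modulus $a>0$ for every choice of elements in its values; and $\|r\|\le\alpha\|u\|+\beta$ for $u\in U^f$, $r\in\Psi(u)$.

The integrand in (2) is then nondecreasing, and it depends on the selection for at most countably many $s$. Hence $I_\Psi$, $\sigma(\Psi)$ and $\sigma(\Gamma-t\Psi)$ are well defined. For example, the sum of a Lipschitz operator and the subdifferential of a continuous convex function has finite asymmetry.

In (7), we replace $\Psi(u^k)$ by any $r^k\in\Psi(u^k)$, and $\epsilon$ by steps satisfying

$$\epsilon_k>0,\qquad\epsilon_k\to0,\qquad\sum_k\epsilon_k=+\infty.\tag{17}$$

**Theorem 3.1.** Assume (A1), (A2′), (A3) and (17), and let $\Gamma$ be bounded near $u^*$. Then $u^k\to u^*$ strongly in each of the following cases:

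(i) $\sigma(\Gamma)=0$;

(ii) $U$ is uniformly convex, $\sigma(\Gamma)<\infty$, and $\sigma(\Gamma-t\Psi)^2<4abt$ for some $t>0$.

The last inequality holds, in particular, if both asymmetries are finite and $\sigma(\Gamma)\sigma(\Psi)<ab$. By (16), this cannot be relaxed to $\sigma(\Gamma)\sigma(\Psi)\le ab$. Case (i) contains Theorem 3.1 of Ref. 1, because the derivative of a differentiable convex function on $U$ is locally bounded.

The proof of Lemma 2.2 does not carry over, since $\Psi$ may jump between consecutive iterates. We work instead with blocks of iterations.

Replace $\Psi$ by $\Psi-r^*$ and $\varphi$ by $\Phi$, the latter being defined with $r^*$. This changes neither the iterates nor the circulations. We now have $0\in\Psi(u^*)$, and (8) holds with step $\epsilon_j$ and $g^j\in\Psi(u^j)$. For some $\gamma$, the elements of $\Psi(u)$ have norm at most $\gamma(1+\|u-u^*\|)$. Write $\sigma=\sigma(\Gamma)$.

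For a block of indices $k\le j<n$, define

$$H=\sum\epsilon_j,\qquad\bar\epsilon=\max\epsilon_j,\qquad E=\sum\|d^j\|^2/\epsilon_j,\qquad V=\sum|\Phi_{j+1}-\Phi_j|,$$

$$Q=E+V+H(1+\|x^k\|^2).$$

We always take $H\le1$. Constants in $O(\cdot)$ depend only on the data of the theorem.

The polygonal path $u^k,\dots,u^n$ has length at most $\sqrt{HE}$. On its convex hull, $\Psi$ is therefore bounded by $G=\gamma(1+\|x^k\|+\sqrt{HE})$, and

$$HG^2\le3\gamma^2[H(1+\|x^k\|^2)+H^2E]=O(Q).$$

Taking $u=u^j$ in (8) gives

$$\Phi_{j+1}-\Phi_j\le G\|d^j\|-\frac{b\|d^j\|^2}{\epsilon_j}\le\frac{\epsilon_jG^2}{2b}-\frac{b\|d^j\|^2}{2\epsilon_j}.\tag{18}$$

Hence $bE/2\le\Phi_k-\Phi_n+HG^2/2b$ and $V\le\Phi_k-\Phi_n+HG^2/b$. For small $H$, the term $H^2E$ in the bound on $HG^2$ can be absorbed. So there are constants $c_1,c_2>0$ and $H_0\in(0,1]$ such that

$$Q\le c_1(\Phi_k-\Phi_n)+c_2H(1+\|x^k\|^2)\qquad\text{if }H\le H_0.\tag{19}$$

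For $k\le i\le l\le n$, put

$$Z_{il}=\sum_{j=i}^{l-1}I_\Gamma(u^j,u^{j+1})-I_\Gamma(u^i,u^l)=\sum_{j=i}^{l-1}C_\Gamma(u^i,u^j,u^{j+1}).$$

By (3), $|Z_{il}|\le\sigma\big(\sum_{j=i}^{l-1}\|d^j\|\big)^2$.

Let $z\in U^f$ with $\Phi(z)<\infty$. Combine (5) with (8) at $u=z$, use

$$-\epsilon_j\langle g^j,d^j\rangle-D_\Gamma(u^{j+1},u^j)\le\epsilon_j^2G^2/2b,$$

and sum over $i\le j<l$. Replacing $\Phi_{j+1}$ by $\Phi_j$ costs at most $\bar\epsilon V$, so

$$\begin{aligned}D_\Gamma(z,u^l)-D_\Gamma(z,u^i)\le{}&\sum_{j=i}^{l-1}\epsilon_j\big[\langle g^j,z-u^j\rangle+\Phi(z)-\Phi_j\big]\\&+C_\Gamma(z,u^i,u^l)+Z_{il}+O(\bar\epsilon)Q.\end{aligned}\tag{20}$$

The next lemma replaces the test $u=u^k$ used in Lemma 2.2. Its proof compares with earlier iterates, as in Ref. 16. It also selects a time scale on which the path is nearly straight, an idea from quantitative differentiation (Ref. 17).

**Lemma 3.1.** In case (ii), for each $\eta>0$ there is $\theta>0$ such that every block with $H\le\theta$ and $\bar\epsilon\le\theta H$ satisfies

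$$I_\Psi(u^k,u^n)+\Phi_n-\Phi_k\le-\frac bH\|u^n-u^k\|^2+\eta Q.\tag{21}$$

**Proof.** In case (ii), $\sigma(\Psi)$ is finite. Put $P_j=I_\Psi(u^k,u^j)+\Phi_j$, so that the left side of (21) is $P_n-P_k$. For $k\le i,j\le n$, the bounds above and (3) give

$$|P_i-P_j|=O(Q),\qquad\big|P_i-P_j-I_\Psi(u^j,u^i)-\Phi_i+\Phi_j\big|=O(H)Q.\tag{22}$$

Let $\tau_j=\epsilon_k+\dots+\epsilon_{j-1}$. Set $j(\tau)=j$ on $[\tau_j,\tau_{j+1})$, with $j(\tau)=k$ for $\tau<0$ and $j(\tau)=n$ for $\tau\ge H$. Write $u(\tau)=u^{j(\tau)}$, $P(\tau)=P_{j(\tau)}$ and $Z(\tau,h)=Z_{j(\tau),j(\tau+h)}$.

*Step 1. Choice of a scale.* For $h\ge\bar\epsilon$, define

$$f(h)=h^{-2}\int_{\mathbb R}\|u(\tau+h)-u(\tau)\|^2d\tau,\qquad m(h)=h^{-2}\int_{\mathbb R}|Z(\tau,h)|\,d\tau.$$

The increment $d^j$ lies between $u(\tau)$ and $u(\tau+h)$ exactly when $\tau<\tau_{j+1}\le\tau+h$. For fixed $\tau$, the corresponding steps add up to at most $2h$. For fixed $j$, the corresponding $\tau$ fill an interval of length $h$. The Cauchy–Schwarz inequality thus gives

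$$f(h)\le2E,\qquad m(h)\le2\sigma E.$$

Fix $\zeta\in(0,1/2]$. There is $c_\zeta>0$ such that, for all $y,y'\in U$,

$$\|y+y'\|\|y-y'\|\le\zeta(\|y\|^2+\|y'\|^2)+c_\zeta\big(2\|y\|^2+2\|y'\|^2-\|y+y'\|^2\big).\tag{23}$$

To see this, normalize $\|y\|^2+\|y'\|^2=1$, and note that the last bracket is nonnegative. Either $\|y-y'\|\le\zeta/2$, or uniform convexity bounds that bracket below by a positive number depending only on $\zeta$.

We have

$$Z(\tau,2h)=Z(\tau,h)+Z(\tau+h,h)+C_\Gamma\big(u(\tau),u(\tau+h),u(\tau+2h)\big).$$

Let $y,y'$ be the two consecutive increments. By Lemma 2.1(i), applied with a midpoint, the last term is at most $(\sigma/2)\|y+y'\|\|y-y'\|$ in absolute value. Integrating and using (23), we find

$$2m(2h)-m(h)\le\sigma\big[\zeta E+c_\zeta(f(h)-f(2h))\big].$$

Choose an integer $N\ge(2+2c_\zeta)/\zeta$, put $h_p=2^{p-N}\zeta^2H$, and require $\bar\epsilon\le h_0$. Summing over $h=h_0,\dots,h_{N-1}$ gives

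$$\sum_{p=1}^Nm(h_p)\le\sigma E(2+N\zeta+2c_\zeta)\le2N\sigma\zeta E.$$

We may therefore fix $h$ such that

$$2^{-N}\zeta^2H\le h\le\zeta^2H,\qquad m(h)\le2\sigma\zeta E.\tag{24}$$

*Step 2. Comparison at that scale.* For $0\le\tau\le H-h$, use (20) with $i=j(\tau)$, $l=j(\tau+h)$ and $z=u^i$. Monotonicity gives $\langle g^j,u^i-u^j\rangle\le I_\Psi(u^j,u^i)$. By (22), the bracket in (20) is at most $P_i-P_j+O(H)Q$. Replacing the sum by an integral over $[\tau,\tau+h]$ costs $O(\bar\epsilon)Q$. Thus

$$\frac b2\|u(\tau+h)-u(\tau)\|^2\le\int_0^h[P(\tau)-P(\tau+s)]\,ds+|Z(\tau,h)|+O(H^2+\bar\epsilon)Q.$$

For $0\le s\le h$, we have

$$\int_0^{H-h}[P(\tau)-P(\tau+s)]\,d\tau=\int_0^sP-\int_{H-h}^{H-h+s}P.$$

Integrate the previous inequality in $\tau$, multiply by $2/h^2$, and use (24):

$$\frac b{h^2}\int_0^{H-h}\|u(\tau+h)-u(\tau)\|^2d\tau\le\sup_{[0,h]}P-\inf_{[H-h,H]}P+O\big(\zeta+4^N\zeta^{-4}(H+\bar\epsilon/H)\big)Q.\tag{25}$$

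*Step 3. End effects.* On each of $[0,h]$ and $[H-h,H]$, the path has length at most $\sqrt{2hE}$. Moreover, $G\sqrt{hE}=O(\zeta)Q$. The first inequality in (18), together with (22), gives

$$\sup_{[0,h]}P-\inf_{[H-h,H]}P\le P_k-P_n+O(\zeta+H)Q.$$

The vector $y=h^{-1}\int_0^{H-h}[u(\tau+h)-u(\tau)]\,d\tau$ is the difference of the means of $u$ over these two intervals. Hence $\|y-(u^n-u^k)\|\le3\zeta\sqrt{HE}$. By the Cauchy–Schwarz inequality, the left side of (25) is at least

$$\frac bH\|y\|^2\ge\frac bH\|u^n-u^k\|^2-6b\zeta E.$$

Choosing first $\zeta$ and then $\theta$ small enough proves (21). □

**Proof of Theorem 3.1.** In case (i), put $t=0$ and $\delta=a$. In case (ii), put $\delta=a-\sigma(\Gamma-t\Psi)^2/4bt>0$. Let

$$\Lambda(u)=D_\Gamma(u^*,u)+t[I_\Psi(u^*,u)+\Phi(u)]\ge\tfrac b2\|u-u^*\|^2.$$

Use (20) with $z=u^*$, $i=k$, $l=n$. The bracket is at most $-a\|x^j\|^2-\Phi_j$. We also have $\|x^j\|^2\ge\|x^k\|^2-Q$, $\Phi_j\ge\Phi_k-Q$ and $|Z_{kn}|\le\sigma HQ$. Therefore,

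$$D_\Gamma(u^*,u^n)-D_\Gamma(u^*,u^k)\le-H(a\|x^k\|^2+\Phi_k)+C_\Gamma(u^*,u^k,u^n)+O(H)Q.$$

In case (ii), add $t$ times (21), and use

$$I_\Psi(u^*,u^n)-I_\Psi(u^*,u^k)=I_\Psi(u^k,u^n)-C_\Psi(u^*,u^k,u^n),$$

$$C_{\Gamma-t\Psi}(u^*,u^k,u^n)\le\frac{tb}H\|u^n-u^k\|^2+H(a-\delta)\|x^k\|^2.$$

In both cases, for each $\eta>0$ there is a positive $\theta\le\min(\eta,H_0)$ such that blocks with $H\le\theta$ and $\bar\epsilon\le\theta H$ satisfy

$$\Lambda(u^n)-\Lambda(u^k)\le-H(\delta\|x^k\|^2+\Phi_k)+\eta Q.$$

Let $c_2\eta\le\delta/2$, and put $W=\Lambda+c_1\eta\Phi$ and $F(u)=(\delta/2)\|u-u^*\|^2+\Phi(u)$. By (19),

$$W(u^n)-W(u^k)\le-H\,[F(u^k)-c_2\eta].\tag{26}$$

Define

$$\omega(\eta)=c_2\eta+\sup\{W(u):u\in U^f,\ F(u)\le2c_2\eta\}.$$

Since $\Gamma$ and $\Psi$ are bounded near $u^*$, we have $\omega(\eta)\to0$ as $\eta\to0$.

By (17), a tail of the sequence can be cut into consecutive blocks with $\theta/2\le H\le\theta$ and $\bar\epsilon\le\theta^2/2$. By (26), a block that starts with $F>2c_2\eta$ lowers $W$ by at least $c_2\eta\theta/2$. Any other block ends with $W\le\omega(\eta)$. As $W\ge0$, a block of the second kind must occur. After it, $W\le\omega(\eta)$ at every block endpoint.

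Each later block thus starts with $\|x^k\|^2\le2\omega(\eta)/b$ and $c_1\eta\Phi_k\le\omega(\eta)$. Within it, (19) gives

$$\|u^j-u^k\|^2\le HQ\le\omega(\eta)+c_2\eta\,[1+2\omega(\eta)/b].$$

So $\limsup_j\|u^j-u^*\|$ is bounded by a quantity that tends to zero with $\eta$. □

## 4. Conclusions

For strongly monotone variational inequalities, the auxiliary operator need not be a derivative. Its asymmetry may be small, or it may match a positive multiple of the asymmetry of the main operator. For Lipschitz problems in Hilbert spaces, (14) is the exact worst-case condition. The matching criterion also covers multivalued operators with vanishing steps, under the assumptions of Theorem 3.1. The exact threshold in Banach spaces and a convergence rate in the multivalued case are not determined here.
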